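# Function Design for Online Resource Allocation with Procurement Costs and Returning Customers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online resource allocation with a convex procurement cost when customers come back, and each customer's total payment is a concave function of the value received. A budget is the main example. We analyze a greedy algorithm that replaces both the payments and the cost by surrogate functions, which are designed separately and linked by one scalar.

For convex polynomial costs with nonnegative coefficients we determine the optimal competitive ratio. For quadratic costs it is $0.2415\ldots$, compared with $1/4$ for one-time customers, and any linear term makes it zero. For an arbitrary cost, we show that returning customers add the logarithm of an inverse profit margin to the reciprocal of the ratio, up to a universal constant factor. We then prove that the design method is optimal among all randomized algorithms for every family of separable concave objectives, monotone or not. Finally, we find the optimal deterministic ratio for homogeneous costs when budgets are private. For quadratic costs it is $3-2\sqrt2$.

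## 1 Introduction

A seller supplies $D$ divisible resources to $N$ customers over $T$ visits. At visit $t$, customer $i_t$ presents a concave value function $v_t$ and receives a bundle $x_t\in[0,1]^D$. A customer $i$ who receives total value $w$ over all visits pays $g_i(w)$, where the *payment curve* $g_i$ is concave. For instance, a budget $B_i$ corresponds to $g_i(w)=\min\{w,B_i\}$. The seller bears a convex procurement cost $f$ on the total allocation. With hindsight, the seller would solve

$$
\begin{array}{ll}
\text{maximize}& \sum_{i=1}^N g_i\Big(\sum_{t:\,i_t=i}v_t(x_t)\Big)-f\Big(\sum_{t=1}^T x_t\Big)\\
\text{subject to}& \mathbf 0\preceq x_t\preceq \mathbf 1\quad\forall t\in[T].
\end{array}\tag{P-1}
$$

Online, each bundle must be fixed before later visits are seen.

When every $g_i$ is the identity, each visit may as well come from a new customer. This is the problem of Ray, Sadeghi, Ratliff and Fazel [RSRF20], who build on [BGMS11, HK15, CHK15]. They run a greedy algorithm on a surrogate for $f$ and obtain the optimal ratio $\tau^{-\tau/(\tau-1)}$ for polynomial costs of degree $\tau\ge 2$. Concave payment curves without a cost are the subject of a separate literature [MSVV07, DJ12, EF16, Pat26], in which a surrogate for the payments gives the ratio $1-1/e$.

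We ask how much a seller with procurement costs loses because customers return. Neither line of work answers this. The results on concave payments need an increasing objective. The results on procurement costs need a sale to leave later payments unchanged, whereas here a sale uses up budget that might later have been collected at a lower cost.

### 1.1 Contributions

- **Polynomial costs.** For $k>1$, let $c_k$ be the common value of the two sides of
$$s(1-e^{-1/s})=(ks)^k$$
at the positive root $s$. For a polynomial cost of degree $\tau$ with nonnegative coefficients and no linear term, the optimal ratio for (P-1) is exactly $c_\tau$ (Theorem 5.5). For payment curves $w^\theta$ and a homogeneous cost, it is exactly $(\theta/\tau)^{\theta\tau/(\tau-\theta)}$ (Theorem 5.6).
- **General costs.** For every cost, we express the optimal ratio, up to a factor $e+1$, through the optimal ratio for one-time customers and the smallest profit margin of the cost (Theorem 5.7).
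- **Optimality of function design.** For any family of concave functions of one variable, greedy with the best surrogates is an optimal online algorithm for sums of these functions over arbitrary convex menus (Theorem 5.8). Characterizations of this kind were known for increasing functions [DJ12, EF16] and for linear payments minus costs [HK15].
- **Private budgets.** For homogeneous costs, we determine the optimal deterministic ratio when a budget is disclosed only once it is reached (Theorem 7.1).

### 1.2 Organization

Section 2 fixes notation, and Section 3 gives the model and the algorithm. Section 4 bounds the competitive ratio. Section 5 designs the surrogates and proves the matching impossibility results. Section 6 gives numerical values, and Section 7 treats private budgets. Related work is discussed in Section 8.

### 1.3 Motivating Examples

**Cloud accounts.** Clients submit jobs repeatedly under monthly spending caps or cumulative discounts. The provider's energy cost is convex in the total load.

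**Advertising with serving costs.** Each query can be divided among advertisers with budgets, and serving an advertisement consumes computation. This fits the menu formulation (P-2) below.

## 2 Preliminaries

We write $u\succeq v$ for the coordinatewise order, $[K]$ for $\{1,\dots,K\}$, and $e_i$ for the $i$-th unit vector. A function $\psi$ is *homogeneous of degree $k$* if $\psi(\lambda u)=\lambda^k\psi(u)$ for all $\lambda>0$.

Call $\Psi:\mathbb R_+^n\to\mathbb R$ *admissible* if it is continuous and concave, $\Psi(0)=0$, and it has decreasing increments:
$$\Psi(u+z)-\Psi(u)\ \ge\ \Psi(u'+z)-\Psi(u')\qquad\text{for } u\preceq u',\ z\succeq 0 .$$
For $n=1$ the last property follows from concavity. For $y\succeq0$, the directional derivative
$$\Psi'(u;y)=\lim_{\epsilon\downarrow0}\frac{\Psi(u+\epsilon y)-\Psi(u)}{\epsilon}$$
exists in $(-\infty,\infty]$.

A *test function* is a bounded $y:\mathbb R_+\to\mathbb R_+$ with bounded support and finitely many discontinuities. For an admissible $\psi$ of one variable, define
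$$\mathcal A_{\psi,y}(s)=\int_0^\infty e^{-t}\,\psi\Big(s\int_0^t y\Big)dt,\qquad \mathcal B_{\psi,y}=\int_0^\infty e^{-t}\,\psi(y(t))\,dt .$$
To interpret these, suppose offers of size $y(t)$ arrive until an exponentially distributed time. Then $\mathcal B$ is the value of taking only the last offer, and $\mathcal A(s)$ is the value of accepting offers steadily at rate $s$.

We also need discrete versions. For $\delta\in(0,1)$, put $q=1-\delta$ and $y_j=y(j\delta)$. Take $L$ such that $y_j=0$ for all $j\ge L$. For $r=(r_0,\dots,r_{L-1})\succeq0$, let
$$\hat{\mathcal A}(r)=\sum_{a\ge0}\delta q^a\,\psi\Big(\delta\sum_{j\le a}r_jy_j\Big),\qquad \hat{\mathcal B}=\sum_{a\ge0}\delta q^a\,\psi(y_a),\tag{1}$$
where terms with $j\ge L$ are zero. The function $\hat{\mathcal A}$ is continuous and concave.

**Lemma 2.1.** *As $\delta\to0$, we have $\hat{\mathcal B}\to\mathcal B_{\psi,y}$, and $\hat{\mathcal A}(s\mathbf 1)\to\mathcal A_{\psi,y}(s)$ uniformly in $s\in[0,1]$.*

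*Proof.* Let $E$ be exponential with mean one. The integer $\lfloor E/\ln(1/q)\rfloor$ takes each value $a\ge0$ with probability $\delta q^a$. For this random $a$, almost surely $\delta a\to E$, $y_a\to y(E)$ and $\delta\sum_{j\le a}y_j\to\int_0^Ey$. All arguments of $\psi$ lie in a bounded interval, on which $\psi$ is uniformly continuous. Bounded convergence completes the proof. ∎

## 3 Problem Statement

The seller knows $f$, learns $g_i$ at the first visit of customer $i$, and does not know $N$ or $T$.

**Assumption 3.1.** Each $v_t:[0,1]^D\to\mathbb R_+$ and each $g_i:\mathbb R_+\to\mathbb R_+$ is continuous, concave, nondecreasing, and zero at the origin.

**Assumption 3.2.** The cost $f:\mathbb R_+^D\to\mathbb R_+$ is not identically zero, and:

1. $f$ is convex, differentiable and nondecreasing, with $f(0)=0$;
2. $u\succeq v$ implies $\nabla f(u)\succeq\nabla f(v)$.

The conditions on $f$ are those of [RSRF20]. They make $-f$ admissible.

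We carry out the analysis in the formulation of [EF16]. At step $t$, a compact convex *menu* $X_t\subset\mathbb R^n_+$ containing $0$ is revealed, and the problem is
$$\text{maximize}\quad \psi\Big(\sum_{t=1}^Tz_t\Big)\quad\text{subject to}\quad z_t\in X_t\quad\forall t\in[T].\tag{P-2}$$
Problem (P-1) is the case
$$\psi(w,u)=\sum_ig_i(w_i)-f(u),\qquad X_t=\{(b\,e_{i_t},x): x\in[0,1]^D,\ 0\le b\le v_t(x)\}.$$

### 3.1 Performance Metric

**Definition 3.1.** An algorithm has *competitive ratio* $c$ if $\mathbb E[\mathrm{ALG}]\ge c\,P^\star$ on every instance. Here $P^\star\ge 0$ is the offline optimum, and the expectation is over the algorithm's random choices.

No additive loss is allowed. To rule out a ratio $c$, it suffices to give a finitely supported distribution of instances on which every algorithm has $\mathbb E[\mathrm{ALG}]<c\,\mathbb E[P^\star]$.

### 3.2 Greedy Algorithm with Surrogates

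The following is the primal form of the simultaneous primal-dual update in [EF16, RSRF20].

> **Algorithm 1.** Input: an admissible $\Psi$. Set $Z_0=0$. At step $t$, choose $\bar z_t\in\arg\max_{z\in X_t}\Psi(Z_{t-1}+z)$ and set $Z_t=Z_{t-1}+\bar z_t$.

For (P-1) we use $\Psi(w,u)=\sum_iG_i(w_i)-F(u)$ with nondecreasing $G_i$. At a visit of customer $i$, the seller then maximizes $G_i(w_i+v_t(x))-F(u+x)$, where $w_i$ and $u$ are the current totals. This needs no information about customers who have yet to appear.

## 4 Competitive Ratio Analysis

We first record what the greedy choices guarantee.

**Lemma 4.1.** *Let $Z=Z_T$, and let $Y=\sum_ty_t$ with $y_t\in X_t$. Then $\Psi(Z)\ge0$ and $\Psi'(Z;Y)\le\Psi(Z)$.*

*Proof.* Since $0\in X_t$, the sequence $\Psi(Z_t)$ is nondecreasing. This gives the first claim.

For $\epsilon>0$, the point $(\bar z_t+\epsilon y_t)/(1+\epsilon)$ belongs to $X_t$. Optimality of $\bar z_t$ and concavity give
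$$\Psi(Z_t)\ge\Psi\Big(\frac{(Z_t+\epsilon y_t)+\epsilon Z_{t-1}}{1+\epsilon}\Big)\ge\frac{\Psi(Z_t+\epsilon y_t)+\epsilon\Psi(Z_{t-1})}{1+\epsilon}.$$
Therefore
$$\Psi(Z+\epsilon Y)-\Psi(Z)\overset{(a)}{\le}\sum_t\big[\Psi(Z_t+\epsilon y_t)-\Psi(Z_t)\big]\overset{(b)}{\le}\epsilon\sum_t\big[\Psi(Z_t)-\Psi(Z_{t-1})\big]=\epsilon\Psi(Z).$$
For (a), add the vectors $\epsilon y_t$ to $Z$ one at a time and use decreasing increments. Inequality (b) is the preceding display, rearranged. Divide by $\epsilon$ and let $\epsilon\downarrow0$. ∎

**Definition 4.1.** Let $s,c>0$. An admissible $\Psi$ is an *$(s,c)$-surrogate* for $\psi$ if
$$c\,\psi(y)-\psi(u)\ \le\ s\,\Psi'(u;y)-\Psi(u)\qquad\text{for all }u,y\succeq0.\tag{2}$$
We call $s$ the *pace*.

**Theorem 4.2.** *If $\Psi$ is an $(s,c)$-surrogate for $\psi$ and $s\le1$, then Algorithm 1 has competitive ratio $c$.*

*Proof.* Let $Y$ be the total of an optimal solution. By (2) and Lemma 4.1,
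$$c\,\psi(Y)-\psi(Z)\le(s-1)\Psi(Z)\le0.\qquad∎$$

Condition (2) is linear in the pair $(\psi,\Psi)$. We may therefore design a surrogate for each term of the objective separately, provided that all terms use the same pair $(s,c)$. For a cost, $-F$ is an $(s,c)$-surrogate for $-f$ when
$$s\,\nabla F(u)^\top y-c\,f(y)\le F(u)-f(u)\qquad\text{for all }u,y\succeq0.\tag{3}$$
This remains true if $c$ is increased.

With $s=c$, condition (3) is the design condition of [RSRF20], imposed on the whole orthant. With $s=1$, condition (2) is that of [EF16, Pat26], up to scaling $\Psi$. Problem (P-1) needs a pace between these two.

## 5 Designing the Surrogate Functions

We treat polynomial costs in Section 5.1 and general costs in Section 5.2. In Section 5.3 we show that condition (2) loses nothing for separable objectives. Throughout,
$$\kappa(s)=s(1-e^{-1/s})=\int_0^1e^{-r/s}dr,$$
which is increasing in $s$.

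### 5.1 Polynomial Costs

We begin with the payments. For $s=1$, the formula below is Patton's [Pat26]. For a budget it then reduces to the discount of [MSVV07].

**Lemma 5.1.** *For a payment curve $g$ and $s>0$, let*
$$G(w)=\frac1s\int_0^1e^{(r-1)/s}\,r\,g(w/r)\,dr .\tag{4}$$
*Then $G$ is admissible and nondecreasing. For all $w,y\ge0$ and $\epsilon>0$,*
$$(\kappa(s)-\epsilon)\,g(y)-g(w)\le\frac s\epsilon\big[G(w+\epsilon y)-G(w)\big]-G(w).\tag{5}$$
*In particular, $G$ is an $(s,\kappa(s))$-surrogate for $g$.*

*Proof.* The function $G$ is concave and nondecreasing, and $0\le G\le g$. Hence it is admissible.

Every payment curve has the form $g(w)=aw+\int\min\{w,B\}\,d\nu(B)$, with $a\ge0$ and $\nu$ a nonnegative measure. Both sides of (5) are linear in $g$. After rescaling, it therefore suffices to treat $g(w)=w$ and $g(w)=\min\{w,1\}$.

In the first case $G(w)=(1-e^{-1/s})w$, and (5) is immediate.

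In the second case, $G'(w)=1-e^{(w-1)/s}$ on $[0,1]$, and $G'=0$ afterwards. Thus $sG'$ is $1$-Lipschitz and $sG'=\kappa(s)-(g-G)$. For $y\le1$,
$$\frac s\epsilon\big[G(w+\epsilon y)-G(w)\big]\ge y\,sG'(w+\epsilon y)\ge y\big(sG'(w)-\epsilon\big)\ge(\kappa(s)-\epsilon)y-(g-G)(w),$$
which is (5). Increasing $y$ beyond $1$ leaves the left side of (5) fixed and does not decrease the right side.

Letting $\epsilon\downarrow0$ in (5) gives (2). ∎

**Lemma 5.2.** *If $\psi$ is admissible and homogeneous of degree $k>0$, then $k\psi$ is an $(s,(ks)^k)$-surrogate for $\psi$ for every $s>0$.*

*Proof.* Concavity and homogeneity give, for $\epsilon\in(0,1)$,
$$(1-\epsilon)^k\,\psi\Big(u+\frac{\epsilon}{1-\epsilon}z\Big)\ge(1-\epsilon)\psi(u)+\epsilon\psi(z).$$
Differentiating at $\epsilon=0$ yields $\psi'(u;z)-k\psi(u)\ge\psi(z)-\psi(u)$. Take $z=ksy$. ∎

For $k>1$, let $s_k$ be the solution of $k^ks^{k-1}=1-e^{-1/s}$. The left side increases from $0$ and the right side decreases from $1$. The solution is therefore unique, and $s_k<1/k$. Put
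$$c_k=\kappa(s_k)=(ks_k)^k .$$
Note that $(ks)^k\le\kappa(s)$ if and only if $s\le s_k$.

In the rest of this subsection, $f$ satisfies Assumption 3.2 and is a finite sum
$$f=\sum_kf_k,\qquad f_k\ge0\text{ nonzero and homogeneous of degree }k.\tag{6}$$
Degrees need not be integers. We denote the smallest by $\sigma$ and the largest by $\tau$.

The individual $f_k$ need not be convex. In that case we use the dilation surrogate of [CHK15, RSRF20] with a different parameter.

**Lemma 5.3.** *Let $\sigma\ge2$ and $\rho=1/(\tau s_\tau)$. Then $F(u)=\tau\rho^{-\tau}f(\rho u)$ satisfies (3) with $(s,c)=(s_\tau,c_\tau)$.*

The proof is in Appendix A.1. The next lemma turns a test function into a hard instance.

**Lemma 5.4.** *Let $k\in\{\sigma,\tau\}$ with $k>1$, and let $g$ be a payment curve. Suppose that*
$$\mathcal A_{g,y}(s)<(ks)^k\,\mathcal B_{g,y}$$
*for some test function $y$ and some $s\in(0,1]$. Then no algorithm has competitive ratio $(ks)^k$ for (P-1). This holds even if all payment curves are multiples of $g$ and all $v_t$ are linear functions of one fixed resource.*

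The proof is in Appendix A.2. The instance is a geometrically growing market that stops at a random time. Customers of all ages are present together, and their requests are priced so that a common pace is essentially the seller's best response.

**Theorem 5.5.** *Let $f$ be as in (6), with $\sigma>1$. Suppose that $\sigma\ge2$, or that every $f_k$ satisfies Assumption 3.2. Then the optimal competitive ratio for (P-1) is*
$$\min\{c_\sigma,c_\tau\},$$
*and this equals $c_\tau$ when $\sigma\ge2$. Algorithm 1 attains it. No randomized algorithm does better, even for budgets and linear values.*

*Proof.* We start with impossibility. Fix $k\in\{\sigma,\tau\}$ and $s\in(s_k,1]$. Let $g(w)=\min\{w,1\}$, and let $y$ be the indicator of $[0,\Lambda]$ with $\Lambda\ge1/s$. Then
$$\mathcal A_{g,y}(s)=\kappa(s)<(ks)^k,\qquad \mathcal B_{g,y}=1-e^{-\Lambda}.$$
For large $\Lambda$, Lemma 5.4 excludes the ratio $(ks)^k$. A multiple of $g$ becomes a budget when that customer's values are rescaled. Letting $s\downarrow s_k$ excludes every ratio above $c_k$.

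If $\sigma\ge2$, use the surrogates of Lemmas 5.1 and 5.3 at pace $s_\tau$. Theorem 4.2 gives the ratio $c_\tau$. By the first part, $c_\tau\le c_\sigma$.

If every $f_k$ satisfies Assumption 3.2, let $s=\min\{s_\sigma,s_\tau\}$. The inequality $(ks)^k\le\kappa(s)$ holds at $k=\sigma$ and $k=\tau$. It also holds in between, since $k\ln(ks)$ is convex in $k$. By Lemma 5.2, $F=\sum_kkf_k$ satisfies (3) with $c=\kappa(s)=\min\{c_\sigma,c_\tau\}$. Lemma 5.1 and Theorem 4.2 complete the proof. ∎

For cumulative discounts of constant elasticity, the answer has a closed form.

**Theorem 5.6.** *Let $f$ be homogeneous of degree $\tau>1$, and let all payment curves be multiples of $w^\theta$ with $0<\theta\le1$. Then the optimal competitive ratio is*
$$(\theta/\tau)^{\theta\tau/(\tau-\theta)} .$$
*It is attained by $G_i=\theta g_i$ and $F=\tau f$.*

*Proof.* Let $s^*\in(0,1)$ solve $(\theta s)^\theta=(\tau s)^\tau$. The common value is the stated ratio, so Lemma 5.2 and Theorem 4.2 show that it is attained.

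Given $s\in(s^*,1]$, choose $b\in(0,1/\theta)$ with $(s/b)^\theta<(\tau s)^\tau$. The function $y(t)=e^{bt}$ satisfies $s\int_0^ty\le(s/b)\,y(t)$. For $g(w)=w^\theta$, this gives $\mathcal A_{g,y}(s)\le(s/b)^\theta\mathcal B_{g,y}<\infty$. Truncating $y$ at a large time yields a test function to which Lemma 5.4 applies. Let $s\downarrow s^*$. ∎

**Comparison to [RSRF20].** The case $\theta=1$ is their ratio $\tau^{-\tau/(\tau-1)}$. Their improvement over [CHK15] comes from tuning the surrogate to the largest degree instead of the smallest. With returning customers the smallest degree matters when it is close to one, as the next subsection explains.

### 5.2 General Costs

Let $c^{\rm ret}(f)$ be the supremum of the achievable ratios for (P-1). Let $c^{\rm one}(f)$ be the same supremum when all $g_i$ are the identity. Define
$$m(f)=\inf_{u:\,f(u)>0}\Big(1-\frac{f(u)}{\nabla f(u)^\top u}\Big)\in[0,1).$$
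This is the smallest profit margin of a seller who charges the final marginal cost for every unit.

**Theorem 5.7.** *Let $f\not\equiv0$ satisfy Assumption 3.2(1). With the convention $1/0=\infty$,*
$$\max\Big\{\frac1{c^{\rm one}(f)},\ \frac12+\frac12\ln\frac1{m(f)}\Big\}\ \le\ \frac1{c^{\rm ret}(f)}\ \le\ 1+\max\Big\{\frac e{c^{\rm one}(f)},\ \ln\frac1{m(f)}\Big\}.$$

The two bounds differ by a factor of at most $e+1$. In particular, $c^{\rm ret}(f)>0$ exactly when $c^{\rm one}(f)>0$ and $m(f)>0$. If $\sigma=1$ in (6), the margin tends to zero near the origin along any ray on which $f_1>0$. In that case $c^{\rm ret}(f)=0$.

*Proof.* Write $m=m(f)$.

*Left inequality.* Clearly $c^{\rm ret}\le c^{\rm one}$. For the other term we embed one-way trading [EFKT01].

Fix $\pi_0\in(m,1)$ and a point $u$ with $f(u)>0$ whose margin is at most $\pi_0$. Let $B=\nabla f(u)^\top u$. Convexity gives $f(u)\le B$ and
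$$f(x)\ge\nabla f(u)^\top x-\pi_0B\quad\text{for all }x .$$
There is one customer, with budget $B$. For $j=0,\dots,J-1$, let $\pi_j=\pi_0^{1-j/J}$. Phase $j$ consists of $\lceil\|u\|_\infty\rceil$ visits with $v(x)=\nabla f(u)^\top x/(1-\pi_j)$. The input ends after a random phase $\Theta$, where $\Pr[\Theta\ge j]=\pi_0/\pi_j$.

Let $w_j$ be the payment the algorithm collects in phase $j$ of the full sequence, so that $\sum_jw_j\le B$. Its profit is at most $\sum_{j\le\Theta}\pi_jw_j+\pi_0B$. This has expectation at most $2\pi_0B$.

Offline, selling $(1-\pi_\Theta)u$ in the last phase collects $B$ at a cost of at most $(1-\pi_\Theta)B$. As $J\to\infty$,
$$\mathbb E[\pi_\Theta]=\pi_0\big(1+(J-1)(1-\pi_0^{1/J})\big)\to\pi_0\big(1+\ln(1/\pi_0)\big).$$
Hence $c^{\rm ret}\le2/(1+\ln(1/\pi_0))$. Let $\pi_0\downarrow m$.

*Right inequality.* We may assume $m>0$ and $c^{\rm one}>0$. Let $\mathrm{ALG}_0$ have ratio $\gamma>0$ for one-time customers. Replacing its decisions by their expectations makes it deterministic and, by concavity, no worse. We may therefore give it inputs that depend on its earlier decisions.

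Choose $0<s<1/\max\{e/\gamma,\ln(1/m)\}$ and put $\lambda=\gamma/s>e$. Since $e^{-1/s}<m$, there is an integer $n$ such that
$$\epsilon:=\frac1{n\lambda}\quad\text{satisfies}\quad c:=\kappa(s)-\epsilon\ge s(1-m).$$
Write $g(W)=\sum_ig_i(W_i)$ and $G(W)=\sum_iG_i(W_i)$, with $G_i$ from (4).

The seller keeps a ledger $W\in\mathbb R_+^N$, initially zero. At visit $t$, it performs the following $n$ times:

1. Present to $\mathrm{ALG}_0$ the value function
$$\tilde v(x)=\frac\gamma c\Big[G\big(W+\tfrac1nv_t(\hat x)\,e_{i_t}\big)-G(W)\Big],\qquad \hat x=\min\{nx/\lambda,\mathbf 1\},$$
where the minimum is coordinatewise. This function satisfies Assumption 3.1.
2. Receive its decision $x$, and add $v_t(\hat x)/n$ to $W_{i_t}$.

The seller then allocates the average of the $n$ vectors $\hat x$.

Let $W$ now denote the final ledger, and let $U$ be the seller's total allocation. By concavity of the $v_t$, the seller's profit is at least $g(W)-f(U)$. The total allocation of $\mathrm{ALG}_0$ dominates $\lambda U$, so its profit is at most $\frac\gamma cG(W)-f(\lambda U)$.

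Let $(x_t^\star)$ be optimal for (P-1), with value totals $W^\star$ and resource total $U^\star$. In the simulated instance, consider playing $x_t^\star/n$ in each round belonging to visit $t$. Then $v_t(\hat x)/n\ge\epsilon\,v_t(x_t^\star)$. By decreasing increments, this solution collects at least $\frac\gamma c\,n\,[G(W+\epsilon W^\star)-G(W)]$, at cost $f(U^\star)$.

Multiplying the guarantee of $\mathrm{ALG}_0$ by $c/\gamma$ and using $\gamma n=s/\epsilon$, we get
$$G(W)-\frac c\gamma f(\lambda U)\ \ge\ \frac s\epsilon\big[G(W+\epsilon W^\star)-G(W)\big]-c\,f(U^\star).$$
Together with (5), this gives $g(W)-\frac c\gamma f(\lambda U)\ge c\,P^\star$.

It remains to compare the costs. Wherever $f(rU)>0$, the derivative of $\ln f(rU)$ with respect to $\ln r$ is at least $1/(1-m)$. Hence
$$\frac c\gamma f(\lambda U)\ge\frac{1-m}\lambda f(\lambda U)\ge(1-m)\,e^{m/(1-m)}f(U)\ge f(U).$$
The seller therefore has ratio $c$. Letting $n\to\infty$ gives $1/c^{\rm ret}\le1/\kappa(s)\le1+1/s$. Finally, let $s$ and $\gamma$ approach their suprema. ∎

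### 5.3 Separable Objectives

Let $\mathcal F$ be any family of admissible functions of one variable, at least one of which takes a positive value. Its members need not be monotone. An *$\mathcal F$-objective* is a function $\psi(z)=\sum_{j=1}^n\psi_j(z_j)$, with any $n$ and all $\psi_j\in\mathcal F$. Define
$$R(\psi)=\{(s,c)\in[0,1]\times\mathbb R_+:\ \mathcal A_{\psi,y}(s)\ge c\,\mathcal B_{\psi,y}\text{ for all test functions }y\}.$$
This planar set is closed and convex, because $\mathcal A_{\psi,y}$ is continuous and concave.

**Theorem 5.8.** *For $c>0$, the following are equivalent.*

1. *For every $\mathcal F$-objective, some randomized algorithm has competitive ratio $c$ for (P-2).*
2. *There is $s\in(0,1]$ such that $(s,c)\in R(\psi)$ for all $\psi\in\mathcal F$.*
3. *There is $s\in(0,1]$ such that every $\psi\in\mathcal F$ has an $(s,c)$-surrogate.*

*Thus the optimal ratio is the height of the highest point of $\bigcap_{\psi\in\mathcal F}R(\psi)$. If it is positive, Algorithm 1 attains it.*

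*Proof.* Statement 3 implies statement 1 by Theorem 4.2.

*Statement 2 implies statement 3.* For $\psi\in\mathcal F$, define
$$\Psi(u)=\inf_y\int_0^\infty e^{-t}\Big[\psi\Big(u+s\int_0^ty\Big)-c\,\psi(y(t))\Big]dt,$$
where $y$ ranges over test functions. As an infimum of concave functions, $\Psi$ is concave. The choice $y=0$ gives $\Psi\le\psi$. Statement 2 then gives $\Psi(0)=0$.

Restricting the infimum to test functions that equal a constant $z$ on $[0,\epsilon)$ yields
$$\Psi(u)\le\int_0^\epsilon e^{-t}\big[\psi(u+szt)-c\,\psi(z)\big]dt+e^{-\epsilon}\,\Psi(u+sz\epsilon).\tag{7}$$
With $u=0$ and $z=1$, this shows that $\Psi$ is finite everywhere and that $\liminf_{u\downarrow0}\Psi(u)\ge0$. Hence $\Psi$ is continuous, and so admissible. Differentiating (7) at $\epsilon=0$ gives
$$0\le\psi(u)-c\,\psi(z)+s\,\Psi'(u;z)-\Psi(u),$$
which is (2).

*Statement 1 implies statement 2.* Suppose that statement 2 fails. We first find finitely many test functions that defeat every pace, and then force the algorithm to behave as if it used a single pace.

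Each function $h(s)=\mathcal A_{\psi,y}(s)-c\,\mathcal B_{\psi,y}$ is nonnegative on a closed, possibly empty, subinterval of $[0,1]$. These intervals have no common point: $s>0$ is excluded by assumption, and $s=0$ because some $\psi$ takes a positive value. So there are two such functions with $\min\{h_1,h_2\}<0$ on $[0,1]$.

By the minimax theorem, some convex combination of $h_1$ and $h_2$ is negative on $[0,1]$. Its weights can be taken rational. Clearing denominators gives a finite list of pairs $(\psi_p,y_p)$, with repetitions.

Let $\hat{\mathcal A}$ and $\hat{\mathcal B}$ be the sums of the quantities (1) over this list, with $\delta=1/K$ and a common $L$. By Lemma 2.1, for a large integer $K$,
$$\max_{s\in[0,1]}\hat{\mathcal A}(s\mathbf 1)<c\,\hat{\mathcal B}.\tag{8}$$

We now describe the instance, which depends on a large integer $M$.

- The coordinates are triples $(p,b,\omega)$. Here $p$ is an entry of the list, $b\in\{0,\dots,M-1\}$ is a birth time, and $\omega=(\omega_0,\dots,\omega_{L-1})\in[K]^L$ is a word. This coordinate carries the function $\psi_p$.
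- Independent uniform letters $\chi_0,\chi_1,\ldots\in[K]$ are drawn. At step $t\in\{0,\dots,M+L-2\}$, a coordinate has age $a=t-b$. It is *alive* if $0\le a<L$ and $\omega_j\ne\chi_{b+j}$ for all $j<a$.
- For $o\in[K]$, option $o$ adds $y_{p,a}=y_p(a\delta)$ to every alive coordinate whose current letter $\omega_a$ equals $o$. The menu $X_t$ is the convex hull of $0$ and these $K$ options.

The menu $X_t$ depends only on $\chi_0,\dots,\chi_{t-1}$.

Fix $(p,b)$ and draw $\omega$ uniformly, independently of everything else. Let $a^*$ be the first $j$ with $\omega_j=\chi_{b+j}$, or $L$ if there is none. For any fixed letters $\chi$, we have $\Pr[a^*=a]=\delta q^a$ for $a<L$. The offline solution that takes option $\chi_t$ at each step gives this coordinate exactly $y_{p,a^*}$. Hence $P^\star\ge K^LM\hat{\mathcal B}$.

Represent the algorithm's choice at step $t$ by weights $\xi_{t,o}\ge0$ on the options, with $\sum_o\xi_{t,o}\le1$. Put $\bar s_t=\mathbb E\sum_o\xi_{t,o}$.

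The differences $\Delta_j=\omega_j-\chi_{b+j}\bmod K$ determine $a^*$. They are independent of $\chi$ and of the algorithm's randomness. Given $\Delta$, the letter $\omega_j=\chi_{b+j}+\Delta_j$ is uniform and independent of the weights chosen at step $b+j$. Consequently
$$\mathbb E[\xi_{b+j,\omega_j}\mid a^*]=\delta\,\bar s_{b+j}.$$
The coordinate ends at $\sum_{j\le a^*,\,j<L}y_{p,j}\,\xi_{b+j,\omega_j}$. Therefore
$$\mathbb E[\mathrm{ALG}]\overset{(a)}{\le}K^L\sum_{b=0}^{M-1}\hat{\mathcal A}(\bar s_b,\dots,\bar s_{b+L-1})\overset{(b)}{\le}K^LM\,\hat{\mathcal A}(r),\qquad r_j=\frac1M\sum_{b=0}^{M-1}\bar s_{b+j}.$$
Inequality (a) is Jensen's inequality conditional on $a^*$. Inequality (b) is concavity of $\hat{\mathcal A}$.

Now $r\in[0,1]^L$ and $|r_j-r_0|\le L/M$ for all $j$. By (8) and uniform continuity, $\hat{\mathcal A}(r)<c\,\hat{\mathcal B}$ once $M$ is large, whatever the algorithm. So statement 1 fails. ∎

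The proof also shows that if a ratio is unachievable for $\mathcal F$, it is already unachievable for an objective built from two members of $\mathcal F$.

## 6 Numerical Examples

For $f(u)=u^2$, we have $1/s_2\approx4.0695$ and $F(u)=2u^2$. Suppose a customer with budget $B$ has spent $w$ and offers $b$ per unit. The optimal algorithm keeps selling as long as
$$b\,\big(1-e^{-(1-w/B)/s_2}\big)>4u .$$

The table lists optimal ratios for $f(u)=u^\tau$, rounded to four decimals.

| $\tau$ | One-time customers | Known budgets (Theorem 5.5) | Private budgets, deterministic (Theorem 7.1) |
|---|---|---|---|
| 1.01 | 0.3661 | 0.1955 | 0.0259 |
| 1.1 | 0.3505 | 0.2648 | 0.1043 |
| 1.5 | 0.2963 | 0.2720 | 0.1696 |
| 2 | 0.2500 | 0.2415 | 0.1716 |
| 3 | 0.1925 | 0.1909 | 0.1506 |
| 4 | 0.1575 | 0.1571 | 0.1307 |

For steep costs, known budgets change the ratio very little. As $\tau\downarrow1$, the ratio tends to $1/e$ for one-time customers and to zero for returning customers.

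For the example $f(u)=u_1^4+(u_1+u_2)^2$ of [RSRF20], the optimal ratio with returning customers is $c_4\approx0.1571$. Adding $\epsilon u_1$ to this cost makes the ratio zero for every $\epsilon>0$, through instances with very small budgets.

## 7 Private Budgets

Surrogate (4) requires the budget in advance. Suppose instead that $g_i(w)=\min\{w,B_i\}$ with $B_i$ hidden. At a visit, the seller sees $i_t$ and $v_t$ and proposes a bundle. If the customer's total value stays strictly below the budget, the sale takes place. Otherwise the budget is disclosed and the seller chooses again.

**Theorem 7.1.** *Let $f$ satisfy Assumption 3.2 and be homogeneous of degree $\tau>1$. With private budgets, the optimal deterministic competitive ratio is the root $c\in(0,1)$ of*
$$\tau^\tau c^{\tau-1}=(1-c)^\tau .$$
*It is attained by Algorithm 1 with $G_i=(1-c)g_i$ and $F=\tau f$. For $\tau=2$ it equals $3-2\sqrt2$.*

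The proof is in Appendix B.

## 8 Related Work

**Procurement costs.** Blum et al. [BGMS11] introduced the model. Huang and Kim [HK15] characterized the optimal ratio for separable costs, allowing an additive constant. Non-separable costs are treated in [CHK15, ABC+16, RSRF20]. Capacity limits and families of optimal designs are studied in [TSL+20, SST26]. In the cost models of these papers, the values of different arrivals add up.

**Concave returns.** Budgets and concave payment curves go back to [MSVV07, DJ12]. Eghbali and Fazel [EF16] cast the choice of a surrogate as a convex program for increasing separable objectives. They also treat non-monotone examples, with bounds that depend on the range of the data. Patton [Pat26] obtained $1-1/e$ for all increasing concave objectives with diminishing returns. Udwani [Udw21] studies unknown budgets without costs. For a submodular reward minus a linear cost, greedy with a scaled cost gives bicriteria guarantees [NET21].

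**Hard instances.** The random retirement of coordinates in Theorem 5.8 descends from [KVV90, DJ12]. The growing prices in Lemma 5.4 and Theorem 7.1 descend from [HK15]. Our addition is to overlap many generations, which makes one pace govern payments and costs together.

**Integral and martingale inequalities.** For powers, the comparison between $\mathcal A$ and $\mathcal B$ is a form of the Hardy and Copson inequalities [HLP52, Chapter IX]. Kesselheim et al. [KMPS26] derive the $1-1/e$ guarantees by playing the posterior mean of the offline decision. In their terms, the pace is the fraction of that mean which the seller plays.

## 9 Conclusion & Future Directions

Returning customers can be handled by designing surrogates for the payments and the cost at a common pace. This gives the exact optimal ratio for polynomial costs and for families of separable objectives. For a general cost, the additional difficulty is measured by the smallest profit margin.

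Three questions remain open here:

- Theorem 7.1 covers only deterministic algorithms. For quadratic costs, we know only that the randomized optimum with private budgets lies between $3-2\sqrt2$ and $c_2$.
- Theorem 5.5 does not cover costs that have both $1<\sigma<2$ and a non-convex homogeneous part.
- We have not determined the best constants in Theorem 5.7.

## A Missing Proofs in Section 5

### A.1 Proof of Lemma 5.3

Write $s=s_\tau$ and $c=c_\tau=\rho^{-\tau}$. Then $s\nabla F(u)=c\nabla f(\rho u)$. By convexity and Euler's identity,
$$s\nabla F(u)^\top y-cf(y)\le c\big[\nabla f(\rho u)^\top\rho u-f(\rho u)\big]=\sum_k(k-1)\rho^{k-\tau}f_k(u).$$
Also $F(u)-f(u)=\sum_k(\tau\rho^{k-\tau}-1)f_k(u)$. It therefore suffices to show
$$\rho^{\tau-k}\le1+\tau-k\qquad\text{for }2\le k\le\tau .$$
Equality holds at $k=\tau$, and the left side is convex in $k$. So we need only check $k=2$ when $\tau>2$. After taking logarithms, this reads
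$$(\tau-1)\ln\rho\le\ln(\tau-1)+\frac{\ln(\tau-1)}{\tau-2}.\tag{9}$$

The definition of $s_\tau$ gives $\rho^{\tau-1}=\tau/(1-e^{-1/s})$, and $1/s>\tau>2$. Hence
$$(\tau-1)\ln\rho\le\ln\tau+\frac1{e^\tau-1}\le\ln\tau+\frac1{2\tau}.$$
The trapezoid and midpoint bounds for the convex function $1/x$ give
$$\ln\frac\tau{\tau-1}\le\frac12\Big(\frac1{\tau-1}+\frac1\tau\Big)\le\frac3{2\tau},\qquad\frac{\ln(\tau-1)}{\tau-2}\ge\frac2\tau .$$
These three estimates imply (9). ∎

### A.2 Proof of Lemma 5.4

We first treat $D=1$ and $f(u)=u^k$.

**Parameters.** Use the discretization (1) with $\psi=g$. For an integer $J\ge1$, put
$$k'=\delta\sum_{j=0}^{J-1}q^{j/k},\qquad c'=(k's)^k.$$
Since $1-q^{1/k}\ge\delta/k$, we have $k'\le k$. Moreover, $k'\to k$ if we let $J\to\infty$ and then $\delta\to0$. By Lemma 2.1, we can fix $\delta$ and $J$ so that $\hat{\mathcal A}(s\mathbf 1)<c'\hat{\mathcal B}$.

The function $\hat{\mathcal A}$ is concave and nondecreasing, so it has a nonnegative supergradient at $s\mathbf 1$. Add a small $\eta>0$ to each entry to obtain a vector $p$. Put $A_0=\hat{\mathcal A}(s\mathbf 1)+\eta sL$ and $P=\sum_ap_a$. Then all $p_a$ are positive, $A_0<c'\hat{\mathcal B}$, and
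$$\hat{\mathcal A}(r)\le A_0-sP+p^\top r\qquad\text{for all }r\succeq0.\tag{10}$$
Define $V>0$ and $\ell>0$ by $k\delta V^k=sP$ and $V=k's\ell$. Thus $V^k=c'\ell^k$.

**The instance.** There are $M$ customers $b=0,\dots,M-1$, with payment curves $q^{-b}g$. For each age $a=0,\dots,L-1$, customer $b$ makes a request in phase $t=a+b$. The request has size
$$n_{b,a}=\ell\,q^{-t/k}\,p_a/P$$
and consists of $\lceil n_{b,a}\rceil$ visits with $v(x)=y_ax/n_{b,a}$. The input ends after a random phase $\Theta$, where $\Pr[\Theta=t]=\delta q^t$ for $t\ge0$. Only finitely many different inputs can occur.

Let $H=M+L+J$. Below, $O(1)$ denotes quantities independent of $M$ and of the algorithm.

**Offline profit.** Sell $n_{b,a}$ units to each request of phase $\Theta$, and nothing else. The expected payment of each customer is $\hat{\mathcal B}$. At most $\ell q^{-\Theta/k}$ units are sold, and none are sold if $\Theta\ge H$. The expected profit of this solution is therefore
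$$\mathrm{OFF}\ge M\hat{\mathcal B}-H\delta\ell^k=M(\hat{\mathcal B}-\delta\ell^k)-O(1).\tag{11}$$

**Online profit.** Run the algorithm on the full sequence, independently of $\Theta$. Write the expected amount sold to request $(b,a)$ as $\delta\,r_{b,a}\,n_{b,a}$. We use only that $r_{b,a}\ge0$. Put $S=\sum_{b,a}p_ar_{b,a}$.

By Jensen's inequality and (10), the expected revenue is at most
$$\sum_b\hat{\mathcal A}(r_{b,0},\dots,r_{b,L-1})\le M(A_0-sP)+S.$$

Let $U_t$ be the expected amount sold in phases $0,\dots,t$, and let $V_t=q^{t/k}U_t$. Each request contributes to at least $J$ consecutive terms $V_t$ with $t<H$, starting at its own phase. Hence
$$\sum_{t<H}V_t\ge\sum_{b,a}\delta\,r_{b,a}\frac{\ell p_a}P\sum_{j<J}q^{j/k}=\frac{k'\ell S}P=\frac{VS}{sP}.$$
By Jensen's inequality and the tangent to $x^k$ at $V$, the expected cost is at least
$$\delta\sum_{t<H}V_t^k\ \ge\ k\delta V^{k-1}\sum_{t<H}V_t-H(k-1)\delta V^k\ \ge\ S-H(k-1)\delta V^k .$$
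Subtracting cost from revenue eliminates $S$, and gives
$$\mathbb E[\mathrm{ALG}]\le M(A_0-\delta V^k)+O(1).\tag{12}$$

By (11), (12) and $V^k=c'\ell^k$,
$$\mathbb E[\mathrm{ALG}]-c'\,\mathrm{OFF}\le M(A_0-c'\hat{\mathcal B})+O(1).$$
Fix $M$ so large that the right side is at most $-1$.

**General $f$.** The function $f_k$ is the pointwise limit of $\lambda^{-k}f(\lambda\,\cdot)$. Here $\lambda\to\infty$ if $k=\tau$, and $\lambda\to0$ if $k=\sigma$. So $f_k$ is convex. Being also nonnegative, homogeneous and nonzero, it satisfies $\gamma:=f_k(e_d)>0$ for some $d$.

Build the instance on resource $d$, with all request sizes multiplied by $\lambda$ and all payment curves by $\gamma\lambda^k$. Measure profit in units of $\gamma\lambda^k$. Since $f(u)\ge f(u_de_d)\ge\gamma u_d^k$, bound (12) still holds. The expected profit of the offline solution above tends to $\mathrm{OFF}$ in the stated limit. For a suitable $\lambda$, every algorithm therefore satisfies
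$$\mathbb E[\mathrm{ALG}]<c'\,\mathbb E[P^\star]\le(ks)^k\,\mathbb E[P^\star].\qquad∎$$

## B Missing Proof in Section 7

**The algorithm.** Let $c$ be the stated root and $s=c/(1-c)$. Then $(\tau s)^\tau=c$, so $s<1$. By Lemma 5.2, $F=\tau f$ satisfies (3).

Every payment curve satisfies $g(y)\le g(w+y)\le g(w)+g'(w;y)$. Hence
$$c\,g(y)-g(w)\le s(1-c)\,g'(w;y)-(1-c)\,g(w).$$
So $(1-c)g$ is an $(s,c)$-surrogate for $g$, and Theorem 4.2 gives the ratio $c$.

To carry out a step while the budget is hidden, the seller proposes the greedy bundle for an infinite budget. If the budget is not reached, this bundle is also greedy for the true budget, because the true budget can only lower the surrogate value of other bundles. Otherwise the seller learns the budget and recomputes.

**Impossibility.** Let a deterministic algorithm have ratio $c\in(0,1]$. As in Appendix A.2, some resource has positive cost on its own. After rescaling money, that cost is $u^\tau$. All values below depend only on this resource. Put $\tau'=\tau/(\tau-1)$ and
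$$\phi(\lambda)=\max_{u\ge0}(\lambda u-u^\tau),$$
which is a positive multiple of $\lambda^{\tau'}$.

Fix $\delta>0$. Customers $j=0,1,\dots$ arrive in turn. Customer $j$ offers $\lambda_j=e^{\delta j}$ per unit, on enough visits to buy the maximizer defining $\phi(\lambda_j)$. Let $x_j$ be the amount the algorithm sells to customer $j$ when no budget is ever reached. Put
$$U_t=\sum_{j\le t}x_j,\qquad R_t=\sum_{j\le t}\lambda_jx_j,\qquad R_{-1}=0.$$

For given $t$ and $\eta>0$, stop this sequence after customer $t$. Give customer $t$ a budget too large to reach, and give each $j<t$ the budget $\lambda_jx_j+\eta$. The algorithm behaves as before.

Now let each $j<t$ return once, with a very high value per unit. The algorithm gains at most $t\eta$ from these visits. The offline seller collects all of these budgets at negligible cost, and also earns $\phi(\lambda_t)$ from customer $t$. In the limit we obtain
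$$R_t-U_t^\tau\ge c\,\big(R_{t-1}+\phi(\lambda_t)\big)\qquad\text{for all }t\ge0.\tag{13}$$
In particular $U_t^\tau\le R_t\le\lambda_tU_t$, so all three quantities are at most $\lambda_t^{\tau'}$.

Take $0<z<e^{-\delta\tau'}$, so that the series below converge. Exchanging the order of summation gives
$$(1-z)\sum_tz^tR_t=\sum_tz^t\lambda_tx_t=(1-ze^\delta)\sum_tz^t\lambda_tU_t .$$
Multiply (13) by $z^t$ and sum over $t$. With $\beta=(1-cz)(1-ze^\delta)/(1-z)$, the result is
$$c\sum_tz^t\phi(\lambda_t)\le\sum_tz^t\big(\beta\lambda_tU_t-U_t^\tau\big)\le\beta^{\tau'}\sum_tz^t\phi(\lambda_t).$$
Thus $c\le\beta^{\tau'}$. Letting $z\uparrow e^{-\delta\tau'}$ and then $\delta\downarrow0$ sends $\beta$ to $(1-c)/\tau$. We conclude that $\tau^\tau c^{\tau-1}\le(1-c)^\tau$, so $c$ is at most the stated root. ∎
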